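# Learning Correlated Probit Models from Choices Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multinomial probit model, an agent with covariates $x$ picks the largest of $k$ Gaussian utilities, and only the choice is recorded. When the noise covariance is unknown, the likelihood is not concave, and to our knowledge no estimator was known to run in time polynomial in $k$. We give one. It requires that some block of covariates has a known smooth density, that the slopes on this block are affinely independent, and that every two alternatives substitute for each other at a non-negligible rate. Our results cover three settings.

(i) **[Partial observability]** We see $x$ and one bit, which says whether $k$ correlated latent variables are all nonnegative. We recover their linearly independent slopes and their noise covariance.

(ii) **[Multinomial probit]** We see $x$ and the index of the largest utility. We recover all parameters, up to the usual normalization.

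(iii) **[Self-selection with unknown index]** We see $x$ and the value of the largest utility. We recover the $k$ affinely independent regressors. The earlier algorithms that we know take time exponential in $k$.

All three estimators run in polynomial time and have error proportional to $n^{-1/2}$. Their analysis resembles the reduction to single coordinates and pairs that Bhattacharyya, Daskalakis, Gouleakis and Wang used for self-censored Gaussians.

## 1 INTRODUCTION

The multinomial probit model [Thu27, HW78] is a basic model of choice among correlated alternatives. Its covariance matrix describes which alternatives are close substitutes, and so predicts where demand goes when one of them is withdrawn. The same matrix makes the model hard to fit. Choice probabilities are Gaussian orthant integrals, and the log-likelihood is not concave in the covariance. Simulation [McF89, HM98] deals with the integrals, but leaves a nonconvex problem in order $k^2$ unknowns. We ask whether the model can be learned in time polynomial in the number of alternatives.

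A related problem is studied in the work of Bhattacharyya, Daskalakis, Gouleakis and Wang [BDGW25] on missing data. They learn a self-censored Gaussian by solving one problem for each coordinate and one for each pair, and then assembling the answers entry by entry. They therefore need only that each pair be visible often enough. They also point out that this reduction fails under linear thresholding, where the visibility of a pair depends on the other coordinates.

Choice data are an extreme case of that difficulty, since no latent coordinate is ever seen. We show that the model can nevertheless be learned, under a pair assumption modeled on theirs. This advances earlier work in two directions.

- **Correlated probit models.** The polynomial guarantees of [CDFM25] use comparisons within three-element subsets of the alternatives. We use a single choice from the full menu, and we learn the effects of covariates as well.
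- **Self-selection.** When the index of the maximum is hidden, the algorithms of [CDIZ23, GM24, KMZ25] take time exponential in $k$. We obtain polynomial time for affinely independent regressors, with unknown correlated noise.

### 1.1 OUR CONTRIBUTIONS

The covariates are $x=(z,c)\in\mathbb R^d\times\mathbb R^q$, where $c_1=1$ supplies an intercept. The law of $c$ is unknown and may be discrete. Fix known bounds $K\ge2$ and $0<\alpha\le1$, and put $N=dqK/\alpha$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

**Assumption 1.1.** Given $c$, the vector $z$ has a known $C^9$ density $\rho(z\mid c)$. For every partial derivative $\partial^J$ in $z$ of order $0\le|J|\le9$,
$$\mathbb E\big[(1+|x|)^{18}(\partial^J\rho/\rho)^2\big]\le K^2.$$

For example, this holds with $K=\mathrm{poly}(d,q)$ if $z$ is standard Gaussian and independent of $c\in[-1,1]^q$. The assumption also allows non-Gaussian and compactly supported densities.

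#### 1.1.1 PROBIT WITH PARTIAL OBSERVABILITY

Let
$$y=Wz+Bc+\zeta\in\mathbb R^k,\qquad \chi=\mathbf 1\{y_1\ge0,\dots,y_k\ge0\},$$
where $k\ge 2$ and $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $x$. An observation is $(x,\chi)$. For $k=2$ this is the model of Poirier [Poi80]. Positive rescaling of $y_i$ does not affect $\chi$, so we take the rows $w_i$ of $W$ to be unit vectors.

**Assumption 1.2.** We have $\sigma_k(W)\ge1/K$ and $\|B\|,\|\Sigma\|\le K$. The matrix $\Sigma$ may be singular.

We measure the visibility of a coordinate, and of a pair $i\ne j$, by
$$\Lambda_i=\frac{\partial}{\partial h_i}\mathbb E\big[cc^\top\mathbf 1\{y+h\ge0\}\big]\Big|_{h=0},\qquad
\lambda_{ij}=\frac{\partial^2}{\partial h_i\partial h_j}\Pr[y+h\ge0]\Big|_{h=0}.$$
When $c=1$, the number $\Lambda_i$ is the density of the event that constraint $i$ is tight and the others hold. Similarly, $\lambda_{ij}$ is the density of the event that constraints $i$ and $j$ are tight and the others hold.

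**Assumption 1.3.** For every $i$, $\Lambda_i\succeq\alpha I$.

**Theorem 1.4.** *Under Assumptions 1.1–1.3, there is an algorithm that uses $N^{O(1)}\varepsilon^{-2}\log(1/\delta)$ observations and $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$ time. With probability at least $1-\delta$, after one permutation of the $k$ coordinates, its output satisfies*
$$\|\hat W-W\|_F\le\varepsilon,\quad \|\hat B-B\|_F\le\varepsilon,\quad |\hat\Sigma_{ii}-\Sigma_{ii}|\le\varepsilon,\quad \lambda_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\varepsilon$$
*for all $i\neq j$.*

In particular, all of $\Sigma$ is learned if $\lambda_{ij}\ge\alpha$ for every pair. This condition is our counterpart of the pair assumption in [BDGW25].

#### 1.1.2 MULTINOMIAL PROBIT AND SELF-SELECTION

Now let $k\ge3$ and consider utilities
$$o=\Gamma z+\Theta c+\zeta\in\mathbb R^k,\qquad i^*=\arg\max_i o_i,\qquad M=\max_i o_i,$$
where $\zeta\sim\mathcal N(0,\Xi)$ is independent of $x$. Write $\Pi=I-\mathbf 1\mathbf 1^\top/k$.

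**Assumption 1.5.** We have $\sigma_{k-1}(\Pi\Gamma)\ge1/K$ and $\|\Gamma\|,\|\Theta\|,\|\Xi\|\le K$.

For $i\ne j$, define the substitution matrix
$$L_{ij}=-\frac{d}{dh}\,\mathbb E\big[cc^\top\mathbf 1\{\arg\max(o+he_j)=i\}\big]\Big|_{h=0}.$$
Its $(1,1)$ entry is the rate at which alternative $i$ loses market share as alternative $j$ improves.

Choices are unaffected by adding a common variable to all utilities or by a common positive rescaling. For choice data we therefore normalize
$$\Pi\Gamma=\Gamma,\qquad\Pi\Theta=\Theta,\qquad\Pi\Xi\Pi=\Xi,\qquad\|\Gamma\|_F=1.\tag{1}$$

**Theorem 1.6 (Multinomial probit).** *Suppose that Assumptions 1.1 and 1.5 and the normalization (1) hold, and that $L_{ij}\succeq\alpha I$ for all $i\ne j$. From observations $(x,i^*)$ one can estimate $\Gamma$, $\Theta$ and $\Xi$ to Frobenius error $\varepsilon$ with probability $1-\delta$, within the sample and time bounds of Theorem 1.4.*

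No exclusion restriction is needed: every covariate may enter every utility.

**Theorem 1.7 (Unknown index).** *Suppose that Assumptions 1.1 and 1.5 hold, and that $\mathbb E[cc^\top\mathbf 1\{i^*=i\}]\succeq\alpha I$ for every $i$. From observations $(x,M)$ one can estimate $\Gamma$, $\Theta$ and the diagonal of $\Xi$, up to one permutation, to Frobenius error $\varepsilon$ with probability $1-\delta$, within the same bounds. If also $(L_{ij})_{11}\ge\alpha$ for all $i\ne j$, the same holds for all of $\Xi$.*

Proposition 4.1 shows that these hypotheses hold with $N=\mathrm{poly}(d)$ for Gaussian covariates and well-conditioned parameters.

### 1.2 OUR TECHNIQUES

**Isolating coordinates and pairs.** Let $F(x)=\Pr[\chi=1\mid x]$. Differentiating $F$ with respect to the mean of $y_i$ gives an integral over the facet $y_i=0$. On that facet the value of $y_i$ is known, whatever the other coordinates do. This yields a second-order differential operator $H_i$ with $H_iF=0$.

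Now apply any operator of the same general form to $F$. The result is a sum of terms, each indexed by one coordinate or by two. Each term is a joint eigenfunction of $H_1,\dots,H_k$, and a cubic polynomial in these operators deletes all terms but one. The one- and two-coordinate problems are thus separated at a degree that does not grow with $k$.

**Recovering the parameters.** The $H_i$ depend on the unknown parameters, so the learner cannot apply them. It instead solves a linear system for the operators that nearly annihilate $F$. The isolation argument shows that the matrices describing their first-order parts are nearly diagonal in a common basis. Diagonalizing a random solution gives $W$, and least squares gives the other parameters. No orthant probability is ever evaluated.

### 1.3 RELATED WORK

**Probit models.** Estimators for multinomial probit include simulated moments and scores [McF89, HM98], Gibbs sampling [MR94] and expectation propagation [DIQY24]. We know of no global polynomial-time guarantee for them when the covariance is unknown. Keane [Kea92] documented how fragile estimation is without exclusion restrictions. In a model without covariates, [CDFM25] show that pairwise comparisons do not determine the correlations, while three-way comparisons do.

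**Censoring and self-selection.** The likelihood methods for linear thresholding [BDGW25], coarse data [KMZZZ26] and self-selection with a known index [CDIZ23] take the covariance as known. For an unknown index, the running time of [CDIZ23] was improved by [GM24], and then to $\mathrm{poly}(d,k,1/\varepsilon)+k^{O(k)}$ by [KMZ25]. These results assume Gaussian covariates and separated regressors. They allow affinely dependent regressors, which we do not, and [GM24] also allows non-Gaussian noise.

**Intersections of halfspaces.** When $\Sigma=0$, Theorem 1.4 recovers an intersection of $k$ halfspaces with independent normals and visible facets. The Gaussian algorithms of [KOS08, Vem10] need neither condition, but are not polynomial in $k$. The algorithm of [AGR13] learns a simplex from uniform samples.

**Sources of our tools.** Estimating average derivatives through the covariate density is due to Stoker [Sto86]; see [JSA14] for higher orders. Differential equations for orthant probabilities appear in [Pla54, KT15]. Lasserre and Putinar [LP15] recover boundaries from linear relations among moments, at an order that grows with the degree of the boundary. Solving for infinitesimal symmetries and diagonalizing a random one follows Kayal's approach to polynomial equivalence [Kay12]. Our main new ingredient is the constant-degree stability estimate in Lemma 3.3.

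## 2 NOTATIONS AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_j$ for the $j$th largest singular value. The notation $a\lesssim b$ means $a\le N^Cb$ for an absolute constant $C$. Note that $k\le d+1\le N$.

We use the following stability rule throughout. Consider a polynomial of bounded degree with $N^{O(1)}$ terms, whose coefficients and arguments are $\lesssim1$. It is Lipschitz with constant $\lesssim1$. So are division by a number $\gtrsim1$ and pseudoinversion of a full-row-rank matrix whose least singular value is $\gtrsim1$.

Running time counts arithmetic operations and evaluations of $\partial^J\rho/\rho$. Matrix decompositions are needed only to inverse-polynomial backward error, which our error terms absorb.

It suffices to prove Theorem 1.4 for $\Sigma\succ0$ (Appendix A), and we assume this in Sections 2 and 3. Then $F(x)=\Pr[\chi=1\mid x]$ is smooth, with bounded derivatives. Derivatives of functions of $x$ are always taken in $z$.

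**Fact 2.1.** *For a monomial $f(x)$ with $\deg f+|J|\le9$,*
$$\mathbb E[f\,\partial^JF]=(-1)^{|J|}\,\mathbb E\big[\chi\,\partial^J(f\rho)/\rho\big].\tag{2}$$
*All these moments can be estimated to error $\eta$, with probability $1-\delta/2$, from $N^{O(1)}\eta^{-2}\log(1/\delta)$ observations.*

For a function $g(x)$, define its vector of tests by
$$\mathcal T(g)=\big(\mathbb E[f\,\partial^Jg]\big)_{\deg f+|J|\le7},$$
where $f$ ranges over monomials. This vector has $N^{O(1)}$ entries.

## 3 LEARNING UNDER PARTIAL OBSERVABILITY

**General outline.** Section 3.1 constructs the operators that annihilate $F$ and proves the reduction to coordinates and pairs. Section 3.2 gives the algorithm, and Section 3.3 analyzes it. The proofs are in Appendix B.

### 3.1 REDUCTION TO COORDINATES AND PAIRS

Let $m(x)=Wz+Bc$. Let $r_1,\dots,r_k$ be the columns of the pseudoinverse $W^+$, so that $w_j\cdot r_i=\delta_{ij}$ and $|r_i|\le K$. Define the operators
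$$D_i=r_i\cdot\nabla_z,\qquad T_i=m_i(x)+\sum_j\Sigma_{ij}D_j,\qquad H_i=T_iD_i,\qquad H=\sum_iH_i.$$
Here $m_i(x)$ acts by multiplication.

**Lemma 3.1.** *We have $H_iF=0$ for every $i$. For $i\ne j$ and $a\in\mathbb R^q$, the following functions are joint eigenfunctions, with the eigenvalues shown.*

| Function | $H_i$ | $H_j$ | $H_l$ for $l\notin\{i,j\}$ | $H$ |
|---|---|---|---|---|
| $T_jD_iF$ | $-1$ | $1$ | $0$ | $0$ |
| $(a\cdot c)D_iF$ | $-1$ | $0$ | $0$ | $-1$ |
| $D_iD_jF$ | $-1$ | $-1$ | $0$ | $-2$ |
| $D_i^2F$ | $-2$ | $0$ | $0$ | $-2$ |

Visibility ensures that these functions can be detected.

**Lemma 3.2.** *For $i\ne j$,*
$$\mathbb E[T_jD_iF]\gtrsim1,\qquad \mathbb E[cc^\top D_iF]\succeq\alpha I,\qquad \mathbb E[D_iD_jF]=\lambda_{ij}\ge0,\qquad \mathbb E[T_iD_i^2F]\le-\alpha.$$

**Lemma 3.3 (Isolation).** *Let*
$$O=\sum_{i,j}A_{ij}T_jD_i+\sum_i(a_i\cdot c)D_i+\sum_{i\le j}C_{ij}D_iD_j,\tag{3}$$
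*and put $C_{ji}=C_{ij}$. Then for all $i\ne j$,*
$$|A_{ij}|+|a_i|+|C_{ii}|+\lambda_{ij}|C_{ij}|\lesssim|\mathcal T(OF)|.$$

The coefficients $A_{ii}$ are unconstrained, since they multiply the annihilators $H_i$.

### 3.2 ALGORITHM

For $U\in\mathbb R^{d\times k}$ with columns $U_a$, put $u_a=U_a\cdot z$ and $\partial_a^U=U_a\cdot\nabla_z$. For a coefficient vector $\xi=(G,G',G'')$, define
$$O^U_\xi=\sum_{a,b}G_{ab}\,u_b\,\partial^U_a+\sum_{a,s}G'_{as}\,c_s\,\partial^U_a+\sum_{a\le b}G''_{ab}\,\partial^U_a\partial^U_b.$$

By the product rule, every test vector used below is a known linear combination of the moments (2). We write $\hat{\mathcal T}$ for the result of substituting their estimates. Set $\tau=\varepsilon N^{-C_1}$ and $\eta=\tau N^{-C_2}$, for sufficiently large absolute constants $C_1,C_2$.

**Algorithm 1 [`OrthantRecovery`].**

1. Estimate the moments (2) to error $\eta$.
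2. Let the columns of $\hat U$ be the top $k$ right singular vectors of the linear map $v\mapsto\hat{\mathcal T}(v\cdot\nabla_zF)$.
3. Form the linear map $\xi\mapsto\hat{\mathcal T}(O^{\hat U}_\xi F)$. Let $Z$ be the span of its right singular vectors with singular value at most $\tau$, including its kernel.
4. Draw $\lceil\log_2(2/\delta)\rceil$ independent uniform unit vectors from $Z$. Keep the one whose matrix $G$ has the largest minimum distance between eigenvalues, counted with multiplicity.
5. Let $v_1,\dots,v_k$ be unit left eigenvectors of this $G$. Set $\hat w_i=\hat Uv_i$, and define $\hat D_i$ from $\hat W^+$. If the estimate of $\mathbb E[\hat D_iF]$ is negative, change the signs of $\hat w_i$ and $\hat D_i$.
6. For each $i$, let $(\beta^{(i)},s^{(i)})\in\mathbb R^q\times\mathbb R^k$ minimize
$$\Big|\hat{\mathcal T}\Big(\big(\hat w_i\cdot z+\beta\cdot c+\textstyle\sum_js_j\hat D_j\big)\hat D_iF\Big)\Big|^2+\tau^2\big(|\beta|^2+|s|^2\big).$$
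7. Return $\hat W$, the matrix $\hat B$ with rows $\beta^{(i)}$, and $\hat\Sigma_{ij}=(s^{(i)}_j+s^{(j)}_i)/2$.

### 3.3 ANALYSIS OF `OrthantRecovery`

The next three lemmas assume that Step 1 succeeds.

**Lemma 3.4 (Subspace).** *The row space of $W$ has an orthonormal basis $U$ with $\|\hat U-U\|\lesssim\eta$.*

**Lemma 3.5 (Slopes).** *With probability at least $1-\delta/2$ over Step 4, we have $\|\hat W-W\|_F\lesssim\tau$ after a permutation of the rows.*

**Lemma 3.6 (Remaining parameters).** *On the event of Lemma 3.5, for all $i\ne j$,*
$$\|\hat B-B\|_F+|\hat\Sigma_{ii}-\Sigma_{ii}|+\lambda_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\lesssim\tau.$$

The exponents hidden in these bounds do not depend on $C_1$ and $C_2$, once those constants are large enough. Taking $C_1$ large makes every error at most $\varepsilon$. Fact 2.1 gives the sample bound, and Steps 2–7 are linear algebra in dimension $N^{O(1)}$. This proves Theorem 1.4.

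## 4 LEARNING FROM CHOICES AND FROM MAXIMA

**Choices.** The event $i^*=i$ says that the $k-1$ differences $o_i-o_j$ are nonnegative. Theorem 1.4 learns each difference up to scale. We use only the diagonal variance estimates, so we never need three alternatives to tie. The law of sines fixes the relative scales, and $\Xi$ is assembled from the variances of the pairwise differences.

**Maxima.** We draw our own threshold $t$ and treat it as an additional covariate. The event $M\le t$ says that all the variables $t-o_i$ are nonnegative. The known coefficient of $t$ fixes their scales.

Appendix C gives both reductions in full. It also proves the following two propositions about the hypotheses.

**Proposition 4.1.** *Let $z\sim\mathcal N(0,I_d)$ and $c=1$. Suppose $I\preceq\Gamma\Gamma^\top\preceq\kappa I$, $\|\Xi\|\le\kappa$, and all intercepts lie in $[-1,1]$. Then every $L_{ij}$ and every $\Pr[i^*=i]$ is at least $k^{-O(\kappa)}$. For fixed $\kappa$, Theorem 1.6 (after normalization) and Theorem 1.7 therefore apply with $N=\mathrm{poly}(d)$.*

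**Proposition 4.2.** *Consider observations $(x,i^*)$.*

*(a) Suppose $c=1$, $z$ is supported on $d+1$ affinely independent points, and $\Xi$ is positive definite on $\mathbf 1^\perp$. Then every other such covariance gives the same observed law, for suitable unnormalized $\Gamma$ and $\Theta$.*

*(b) In Theorem 1.6, constant accuracy can require $\alpha^{-\Omega(1)}$ observations, even with $k=d=3$ and $K=O(\sqrt{\log(1/\alpha)})$.*

By (a), a lower bound on the second-moment matrix of the covariates cannot replace Assumption 1.1.

## 5 DISCUSSION AND FUTURE WORK

The reduction to coordinates and pairs does not require that any latent value be observed. It suffices that the covariates move probability across the relevant boundaries.

Two restrictions remain. First, we need the conditional density of $z$. It is used only to estimate (2), so any method of estimating those moments to error $\eta$ can replace Step 1. We do not know how to handle an arbitrary unknown smooth density. Second, the operators $D_i$ exist only for independent slopes. Our theorems therefore say nothing about $k>d+1$ alternatives, or about self-selection with affinely dependent regressors. Finally, our polynomial bounds have large exponents, which we have not tried to optimize.

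## References

- [AGR13] J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. COLT, 2013.
- [BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.
- [CDFM25] Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. Preprint, 2025.
- [CDIZ23] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. STOC, 2023.
- [DIQY24] P. Ding, G. Imbens, Z. Qu, Y. Ye. Computationally efficient estimation of large probit models. Preprint, 2024.
- [GM24] J. Gaitonde, E. Mossel. Sample-efficient linear regression with self-selection bias. Preprint, 2024.
- [HM93] V. J. Hotz, R. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 1993.
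- [HM98] V. Hajivassiliou, D. McFadden. The method of simulated scores for the estimation of LDV models. *Econometrica*, 1998.
- [HW78] J. Hausman, D. Wise. A conditional probit model for qualitative choice. *Econometrica*, 1978.
- [JSA14] M. Janzamin, H. Sedghi, A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. Preprint, 2014.
- [Kay12] N. Kayal. Affine projections of polynomials. STOC, 2012.
- [Kea92] M. Keane. A note on identification in the multinomial probit model. *Journal of Business & Economic Statistics*, 1992.
- [KMZ25] A. Kalavasis, A. Mehrotra, F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases and beyond. Preprint, 2025.
- [KMZZZ26] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341, 2026.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
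- [KT15] T. Koyama, A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. *Japan Journal of Industrial and Applied Mathematics*, 2015.
- [LP15] J. B. Lasserre, M. Putinar. Algebraic-exponential data recovery from moments. *Discrete & Computational Geometry*, 2015.
- [McF89] D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 1989.
- [MR94] R. McCulloch, P. Rossi. An exact likelihood analysis of the multinomial probit model. *Journal of Econometrics*, 1994.
- [Pla54] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- [Poi80] D. Poirier. Partial observability in bivariate probit models. *Journal of Econometrics*, 1980.
- [Sto86] T. Stoker. Consistent estimation of scaled coefficients. *Econometrica*, 1986.
- [Thu27] L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.
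- [Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS, 2010.

## A DEFERRED PROOFS FROM SECTION 2

**Proof of Fact 2.1.** Condition on $c$, integrate by parts in $z$, and use $F=\mathbb E[\chi\mid x]$. The derivatives of $F$ are bounded, and the derivatives of $\rho$ vanish almost everywhere on $\{\rho=0\}$. Assumption 1.1 therefore makes every intermediate integrand integrable, so there are no boundary terms. This proves (2).

By the product rule and Assumption 1.1, the variable on the right of (2) has second moment $O(K^2)$. Apply the median-of-means estimator, and take a union bound over the $N^{O(1)}$ moments. ∎

**Reduction to $\Sigma\succ0$.** Let $r_i$ be the columns of $W^+$. Shifting $y$ by $h$ is the same as shifting $z$ by $W^+h$. Differentiating the shifted density gives, for every $\Sigma\succeq0$,
$$\Lambda_i=-\mathbb E\big[\chi\,cc^\top\,(r_i\cdot\nabla\rho)/\rho\big],\qquad
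\lambda_{ij}=\mathbb E\big[\chi\,(r_i^\top\nabla^2\rho\;r_j)/\rho\big].\tag{4}$$
In particular these derivatives exist.

Add independent $\mathcal N(0,tI)$ noise to $y$. Each $y_i$ has a density, because $w_i\ne0$. Hence the probability that $\chi$ changes tends to zero as $t\to0$. By (4) and Cauchy–Schwarz, the visibilities converge as well.

For small $t$, the perturbed model satisfies our assumptions with $2K$ and $\alpha/2$. Run the algorithm with these bounds, accuracy $\varepsilon/2$ and failure probability $\delta/2$. Neither the algorithm nor its sample size depends on $t$. Letting $t\to0$ gives the guarantee for the original model. ∎

## B DEFERRED PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$. Then
$$F(x)=\int_{y\ge0}\varphi(y-m(x))\,dy.$$
On functions of $m(x)$, the operator $D_i$ acts as $\partial/\partial m_i$. Since $\nabla_m\varphi(y-m)=\Sigma^{-1}(y-m)\varphi(y-m)$, we have
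$$T_j\,\varphi(y-m(x))=y_j\,\varphi(y-m(x)).$$
Let $\mathcal F_i=\{y\ge0:y_i=0\}$. Integrating in $y_i$, and then applying $T_j$, gives
$$D_iF=\int_{\mathcal F_i}\varphi(y-m(x))\,dy_{-i},\qquad T_jD_iF=\int_{\mathcal F_i}y_j\,\varphi(y-m(x))\,dy_{-i}.\tag{5}$$
Taking $j=i$ shows that $H_iF=0$.

As operators on smooth functions of $x$,
$$[D_i,D_j]=0,\qquad[D_i,T_j]=\delta_{ij},\qquad[T_i,T_j]=\Sigma_{ij}-\Sigma_{ji}=0.$$
All of them commute with multiplication by $c_s$. It follows that
$$H_lT_j=T_j(H_l+\delta_{lj}),\qquad H_lD_i=D_i(H_l-\delta_{li}).$$
Each entry of the table is obtained by moving $H_l$ to the right and using $H_lF=0$. ∎

**Proof of Lemma 3.2.** By (4) and integration by parts, $\mathbb E[cc^\top D_iF]=\Lambda_i$ and $\mathbb E[D_iD_jF]=\lambda_{ij}$. The function $D_iD_jF$ is the integral of $\varphi(y-m(x))$ over $\mathcal F_i\cap\mathcal F_j$, so it is nonnegative.

Since $c_1=1$, we have $\mathbb E[D_iF]\ge\alpha$. The identity $T_iD_i^2=D_iH_i-D_i$ then gives $\mathbb E[T_iD_i^2F]\le-\alpha$.

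It remains to bound $\mathbb E[T_jD_iF]$. Fix $(s,t)$ and let $g(x)=\Pr[y_i\ge s,\ y_j\ge t\mid x]$. The unconditional density of $(y_i,y_j)$ at $(s,t)$ is
$$\mathbb E[D_iD_jg]=\mathbb E\big[g\,(r_i^\top\nabla^2\rho\;r_j)/\rho\big]\le dK^3.$$
Here we used $0\le g\le1$, $|r_i|,|r_j|\le K$, and Assumption 1.1.

Let $\nu$ be the measure on $\mathcal F_i$ with density $\mathbb E\,\varphi(y-m(x))$. By (5), its mass is $\mathbb E[D_iF]\ge\alpha$. Its marginal in $y_j$ is supported on $[0,\infty)$. The density of that marginal at $t$ is at most the density of $(y_i,y_j)$ at $(0,t)$, hence at most $dK^3$. Among such measures, the first moment is smallest when the mass is packed next to zero. Therefore
$$\mathbb E[T_jD_iF]=\int y_j\,d\nu\ge\frac{\alpha^2}{2dK^3}.\qquad∎$$

**Proof of Lemma 3.3.** Put $g=OF$. The terms $A_{ii}H_iF$ vanish, and every other term appears in the table of Lemma 3.1. We claim that, for $i\ne j$,
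$$\begin{aligned}
H_iH_j(H_j+1)\,g&=-2A_{ij}\,T_jD_iF,\\
H_iH_j(H_i+H_j)\,g&=-2C_{ij}\,D_iD_jF,\\
H_i(H_i^2-1)\,g&=-6C_{ii}\,D_i^2F,\\
H_iH(H+2)\,g&=(a_i\cdot c)\,D_iF.
\end{aligned}\tag{6}$$

For the first two identities, $H_iH_j$ deletes every term except $T_jD_iF$, $T_iD_jF$ and $D_iD_jF$. The eigenvalues of $(H_i,H_j)$ on these are $(-1,1)$, $(1,-1)$ and $(-1,-1)$. The remaining factor therefore leaves only the stated term.

For the third identity, $D_i^2F$ is the only term whose $H_i$-eigenvalue lies outside $\{-1,0,1\}$. For the fourth, $H(H+2)$ leaves only the terms $(a_l\cdot c)D_lF$, and $H_i$ selects $l=i$.

Let $Q$ be a product of at most seven operators from among the $T_l$, the $D_l$ and the multiplications by $c_s$. By the product rule, $Q$ is a linear combination of operators $f\partial^J$ with $\deg f+|J|\le7$. Its coefficients are $\lesssim1$ by Assumption 1.2. Hence
$$|\mathbb E[Qg]|\lesssim|\mathcal T(g)|.$$

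Each operator on the left of (6) is a sum of $N^{O(1)}$ such products with at most six factors. Take expectations of the first two identities. Apply $T_i$ to the third, multiply the fourth by $c$, and take expectations of these too. Every left side is then $\lesssim|\mathcal T(g)|$ in norm. By Lemma 3.2, the right sides have norms $\gtrsim|A_{ij}|$, $\lambda_{ij}|C_{ij}|$, $|C_{ii}|$ and $|a_i|$, respectively. ∎

**Proof of Lemma 3.4.** The chain rule gives $v\cdot\nabla_zF=\sum_i(Wv)_iD_iF$. Because $c_1=1$, this is $OF$ for an operator (3) with $a_i=(Wv)_ie_1$. Lemma 3.3 yields
$$|Wv|\lesssim|\mathcal T(v\cdot\nabla_zF)|.$$
The map $v\mapsto\mathcal T(v\cdot\nabla_zF)$ therefore has kernel $\ker W$, and its $k$ nonzero singular values are $\gtrsim1$. Its estimate is within $\lesssim\eta$ in operator norm.

By the standard perturbation bound for singular subspaces (Wedin's theorem), the projections onto the span of $\hat U$ and onto the row space of $W$ differ by $\lesssim\eta$. Project $\hat U$ onto the row space, and let $U$ be the polar factor of the result. ∎

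**Proof of Lemma 3.5.** Fix $U$ from Lemma 3.4 and put $W_0=WU$. Then $W=W_0U^\top$ and $\|W_0^{-1}\|\le K$.

*Change of basis.* Write $D$ and $T$ for the vectors of operators $D_i$ and $T_i$. Then
$$\partial^U=W_0^\top D,\qquad u=W_0^{-1}(T-\Sigma D-Bc).$$
Substitution puts $O^U_\xi$ in the form (3), with
$$A(\xi)=W_0GW_0^{-1}.$$
Conversely, $H_i=O^U_{\xi_i}$ for a vector $\xi_i$ with $|\xi_i|\lesssim1$ and $A(\xi_i)=e_ie_i^\top$.

Let $\mathcal C$ be the map $\xi\mapsto\mathcal T(O^U_\xi F)$, and let $\hat{\mathcal C}$ be the map in Step 3. Then $\mathcal C\xi_i=0$. The stability rule gives $\|\hat{\mathcal C}-\mathcal C\|\lesssim\eta$.

*Every solution is nearly diagonal.* For large $C_2$, every unit vector $\xi\in Z$ satisfies $|\mathcal C\xi|\le2\tau$. By Lemma 3.3, there is a number $\omega\lesssim\tau$ such that the off-diagonal part of $A(\xi)$ has operator norm at most $\omega$ for all such $\xi$.

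*A random solution has separated diagonal entries.* Since $|\hat{\mathcal C}\xi_i|\lesssim\eta$, the definition of $Z$ gives $\operatorname{dist}(\xi_i,Z)\lesssim\eta/\tau$.

For $j\ne i$, the linear functional $A_{ii}(\xi)-A_{jj}(\xi)$ has norm $\lesssim1$ and equals $1$ at $\xi_i$. For large $C_2$, it is at least $1/2$ at the projection of $\xi_i$ onto $Z$. Its restriction to $Z$ thus has norm at least $1/(2|\xi_i|)\gtrsim1$.

A uniform unit vector $\xi$ in dimension $p$ satisfies $\Pr[|\xi\cdot v|\le s]\le s\sqrt p$ for each unit vector $v$. A union bound shows that, with probability at least $1/2$,
$$\gamma(\xi):=\min_{i\ne j}|A_{ii}(\xi)-A_{jj}(\xi)|\gtrsim1.$$
With probability at least $1-\delta/2$, this holds for some draw in Step 4.

*The selected draw is separated.* The matrices $G$ and $A(\xi)$ have the same eigenvalues. By the Bauer–Fike theorem, these lie in the discs of radius $\omega$ about the diagonal entries of $A(\xi)$. Scaling the off-diagonal part continuously to zero shows that each connected component of the union contains as many eigenvalues as centers.

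Thus the minimum eigenvalue gap of $G$ differs from $\gamma(\xi)$ by at most $4k\omega$. For large $C_1$, the selected draw has $\gamma=\gamma(\xi)\gtrsim1$ and $\gamma>4\omega$. Its discs are disjoint and each contains one eigenvalue. That eigenvalue is real, because the matrix is real.

*Eigenvectors.* Let $v$ be a unit left eigenvector of $A=A(\xi)$ for the eigenvalue $\theta$ in disc $i$. Then $|(\operatorname{diag}A-\theta I)v|\le\omega$. The part of $v$ outside coordinate $i$ therefore has norm at most $\omega/(\gamma-\omega)\lesssim\tau$.

The corresponding left eigenvector of $G$ is $W_0^\top v$. The vector $UW_0^\top v=W^\top v$ is within $\lesssim\tau$ of $\pm w_i$. Normalizing it and replacing $U$ by $\hat U$ preserve this bound.

Finally, the estimate of $\mathbb E[\hat D_iF]$ is within $\lesssim\tau$ of $\pm\mathbb E[D_iF]$, with the same choice of sign. Since $\mathbb E[D_iF]\ge\alpha$, Step 5 corrects every sign. ∎

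**Proof of Lemma 3.6.** Let $B_i$ and $\Sigma_i$ be the $i$th rows of $B$ and $\Sigma$. With the true $W$, the operator in Step 6 is
$$O_{\beta,s}=H_i+\big((\beta-B_i)\cdot c\big)D_i+\sum_j(s_j-\Sigma_{ij})D_jD_i.$$
By Lemma 3.5 and the stability rule, the estimated test vector differs from $\mathcal T(O_{\beta,s}F)$ by $\lesssim\tau(1+|\beta|+|s|)$.

At $(B_i,\Sigma_i)$ the true test vector is zero, so the objective there is $\lesssim\tau^2$. The minimizer consequently has norm $\lesssim1$, and its estimated test vector has norm $\lesssim\tau$. Its true test vector then also has norm $\lesssim\tau$. Lemma 3.3 gives
$$|\beta^{(i)}-B_i|+|s^{(i)}_i-\Sigma_{ii}|+\lambda_{ij}|s^{(i)}_j-\Sigma_{ij}|\lesssim\tau.$$
Since $\lambda_{ij}=\lambda_{ji}$, the averaging in Step 7 preserves these bounds. ∎

## C DEFERRED PROOFS FROM SECTION 4

**Proof of Theorem 1.6.** Let $\gamma_i$ and $\theta_i$ be the rows of $\Gamma$ and $\Theta$. Put
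$$\ell_{ij}=|\gamma_i-\gamma_j|,\qquad n_{ij}=(\gamma_i-\gamma_j)/\ell_{ij},\qquad\Delta_{ij}=\operatorname{Var}(\zeta_i-\zeta_j).$$
For $v\perp\mathbf 1$ we have
$$|v|/K\le|\Gamma^\top v|\le|v|.\tag{7}$$
In particular $\sqrt2/K\le\ell_{ij}\le\sqrt2$ for $i\ne j$, and ties have probability zero.

*One problem for each alternative.* Fix $i$ and set $y_j=(o_i-o_j)/\ell_{ij}$ for $j\ne i$. Then $\mathbf 1\{i^*=i\}=\mathbf 1\{y\ge0\}$ almost surely. The slope matrix has rows $n_{ij}$. By (7),
$$\Big|\sum_{j\ne i}a_jn_{ij}\Big|\ge\frac{|a|}{\sqrt2K}.$$
The other parameters have norm $\lesssim1$, and the visibility matrix of coordinate $j$ is $\ell_{ij}L_{ij}$. Theorem 1.4 therefore applies, with $N$ replaced by $N^{O(1)}$.

Run it for every $i$, with accuracy $\varepsilon'=\varepsilon N^{-C}$ and failure probability $\delta/k$. For each $i$ we obtain an unordered list of estimates of the triples
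$$\big(n_{ij},\ (\theta_i-\theta_j)/\ell_{ij},\ \Delta_{ij}/\ell_{ij}^2\big),\qquad j\ne i.$$

*Labels.* If $\{i,j\}\ne\{a,b\}$, one of $i,j$ lies outside $\{a,b\}$. Apply (7) to $(e_i-e_j)/\ell_{ij}-t(e_a-e_b)$, for all real $t$. This gives
$$\operatorname{dist}(n_{ij},\operatorname{span}n_{ab})\ge\frac1{\sqrt2K}.\tag{8}$$
Take one direction from list $i$ and one from list $j$. Their sum is zero for $n_{ij}$ and $n_{ji}$, and has norm at least $1/(\sqrt2K)$ for every other choice. Minimizing the norm of the estimated sum thus labels every triple correctly.

*Scales.* For distinct $i,j,l$, let $P$ be the projection orthogonal to $n_{jl}$. Since $P(\gamma_i-\gamma_j)=P(\gamma_i-\gamma_l)$,
$$\ell_{ij}/\ell_{il}=|Pn_{il}|/|Pn_{ij}|.$$
Both norms are bounded below by (8). The ratio of any two lengths is a product of at most two such ratios. The normalization (1) gives $\sum_{i<j}\ell_{ij}^2=k$, which fixes the common scale. Hence every length is estimated to error $\lesssim\varepsilon'$.

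*Assembly.* We now have every $\gamma_i-\gamma_j$, $\theta_i-\theta_j$ and $\Delta_{ij}$ to error $\lesssim\varepsilon'$. By (1),
$$\gamma_i=\frac1k\sum_j(\gamma_i-\gamma_j),\qquad\theta_i=\frac1k\sum_j(\theta_i-\theta_j),\qquad\Xi=-\tfrac12\Pi\Delta\Pi.$$
Taking $C$ large finishes the proof. ∎

**Proof of Theorem 1.7.** For each observation, draw an independent $t\sim\mathcal N(0,s^2)$, where $s=N^C$ for a large absolute constant $C$. Let $p$ be the density of $t$. The enlarged block $(z,t)$ satisfies Assumption 1.1 with a bound $\lesssim1$.

Put $y=t\mathbf 1-o$. The bit $\mathbf 1\{y\ge0\}=\mathbf 1\{M\le t\}$ is observable. We check the other hypotheses of Theorem 1.4 before normalizing the rows.

*Rank.* The slope matrix is $[-\Gamma,\mathbf 1]$. For a unit vector $v$, let $b=|[-\Gamma,\mathbf 1]^\top v|$. Then $|\mathbf 1\cdot v|\le b$ and $|\Gamma^\top\Pi v|\le(1+K)b$. Assumption 1.5 gives $|\Pi v|\le K(1+K)b$. Hence $b\ge1/(1+K+K^2)$.

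*Coordinates.* Integrating out $t$ and differentiating gives
$$\Lambda_i=\mathbb E\big[cc^\top p(M)\mathbf 1\{i^*=i\}\big].$$
For large $C$,
$$\mathbb E\big[|c|^2\mathbf 1\{|M|>s\}\big]\le(\mathbb E|c|^4\,\mathbb EM^2)^{1/2}/s\le\alpha/2.$$
Therefore $\Lambda_i\succeq\tfrac12\alpha\,p(s)I$, and $p(s)\gtrsim1$.

*Pairs.* For a bounded smooth function $g$ with bounded derivative, define
$$\mathcal L_{ij}[g]=-\frac d{dh}\,\mathbb E\big[g(o_i)\mathbf 1\{\arg\max(o+he_j)=i\}\big]\Big|_{h=0}.$$
Then $\mathcal L_{ij}[1]=(L_{ij})_{11}$ and $\mathcal L_{ij}[p]=\lambda_{ij}$.

Let $r=(\Pi\Gamma)^+e_j$. Then $\Gamma r=e_j+a\mathbf 1$ for a scalar $a$, with $|r|,|a|\lesssim1$. Shifting $z$ by $hr$ has the same effect on the winner as adding $he_j$ to $o$, and it increases $o_i$ by $ah$. Moving this shift onto the density gives
$$\mathcal L_{ij}[g]=\mathbb E\Big[\mathbf 1\{i^*=i\}\Big(a\,g'(o_i)+g(o_i)\,\frac{r\cdot\nabla\rho}{\rho}\Big)\Big].$$
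Take $g(t)=1-p(t)/p(0)$, which satisfies $|g(t)|\le|t|/s$ and $|g'|\le1/s$. Then $|\mathcal L_{ij}[g]|\lesssim1/s$, with a hidden exponent independent of $C$. For large $C$ this is at most $\alpha/2$. So $(L_{ij})_{11}\ge\alpha$ implies $\lambda_{ij}\ge\alpha\,p(0)/2\gtrsim1$.

*Scales.* Divide $y_i$ by $\ell_i=(1+|\gamma_i|^2)^{1/2}\in[1,1+K]$. This changes the bounds above by factors $N^{O(1)}$, so Theorem 1.4 applies. It estimates the rows $(-\gamma_i,1)/\ell_i$ and $-\theta_i/\ell_i$, and the variances $\Xi_{ii}/\ell_i^2$. Under the pair hypothesis it also estimates every $\Xi_{ij}/(\ell_i\ell_j)$.

The last entry of slope row $i$ is $1/\ell_i$. The scaling can therefore be undone at the cost of a factor $N^{O(1)}$ in the error. ∎

**Proof of Proposition 4.1.** The vector $o$ is Gaussian, and its covariance has eigenvalues in $[1,2\kappa]$. The number $L_{ij}$ is the density of $o_i-o_j$ at zero, multiplied by
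$$P=\Pr[o_l\le o_i\text{ for all }l\mid o_i=o_j].$$
That density is at least $e^{-1}(8\pi\kappa)^{-1/2}$.

Given $o_i=o_j$, each $o_l-o_i$ has variance at most $4\kappa$ and mean at most $5\sqrt\kappa$. Shift this conditional law by $s(e_i+e_j)$, where $s=5\sqrt\kappa+\sqrt{8\kappa\log(2k)}$. By a union bound, the event defining $P$ now has probability at least $1/2$.

The likelihood ratio of the shift has second moment at most $e^{2s^2}$. Cauchy–Schwarz gives $P\ge e^{-2s^2}/4=k^{-O(\kappa)}$. The same argument, with shift $se_i$ and no conditioning, bounds $\Pr[i^*=i]$.

Finally, the normalization (1) rescales by $\|\Pi\Gamma\|_F\in[1,\sqrt{\kappa k}]$, which changes these quantities by polynomial factors. ∎

**Proof of Proposition 4.2.** (a) We use the inversion of choice probabilities from [HM93]. Let $\zeta'$ have the other covariance, and let $\pi$ be the vector of choice probabilities at one support point. All its entries are positive. On $\mathbf 1^\perp$,
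$$\mathbb E\max_i(m_i+\zeta'_i)-\pi\cdot m\ \ge\ (\min_i\pi_i)\big(\max_im_i-\min_im_i\big),$$
so the left side has a minimizer. Its gradient is the vector of choice probabilities at $m$ minus $\pi$. The minimizer therefore reproduces $\pi$. An affine function of $z$ interpolates the $d+1$ minimizers.

(b) Let $z\sim\mathcal N(0,I_3)$ and $o=z-te_3+\zeta$, with $t$ large. Consider the two covariances
$$I+\tfrac12(e_ae_3^\top+e_3e_a^\top),\qquad a=1,2.$$
They give $\operatorname{Var}(\zeta_1-\zeta_3)=1$ and $2$, so they remain a constant distance apart after normalization.

Both models have $K=O(t)$. The density of $o$ is at least $e^{-O(t^2)}$ on the unit ball, so we may take $\alpha=e^{-Ct^2}$.

Couple the models so that $(z,\zeta_1,\zeta_2)$ agree. Their observations agree unless alternative 3 wins in one of them, which has probability at most $2e^{-t^2/8}$. Distinguishing the models thus requires $\Omega(e^{t^2/8})=\alpha^{-\Omega(1)}$ observations. ∎
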